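# THE EXACT PRICE OF CONFIDENCE IN DYNAMIC REGRET UNDER HEAVY-TAILED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known high-probability upper and lower bounds on dynamic regret with heavy-tailed gradients disagree on how the confidence level interacts with the Lipschitz constant. We show that neither is tight, and we determine the minimax rate. Let the domain have diameter $D$, the losses be $G$-Lipschitz, and the noise have conditional $p$-th moment at most $\sigma^p$, with $p\in(1,2]$. For horizon $T$, path complexity $A$ and $h=\log(4/\delta)$, the minimax $(1-\delta)$-quantile of the regret is, up to numerical constants,

$$D\min\Big\{GT,\ G\sqrt{TA}+\sigma T^{1/p}(A+h)^{1-1/p}+\frac{Gh}{\log\big(e+hG^p/(T\sigma^p)\big)}\Big\}.$$

This holds for all parameter values and every $\delta\le1/32$. One algorithm attains the rate without knowing $T$, $A$ or $\delta$, on an event shared by all comparator paths. It gives a noiseless learner the bounded vector that minimizes the total wealth of a family of betting auditors. When a directional moment bound is available, the confidence level multiplies only the directional noise scale. No iterated logarithm is paid at any fixed time, and we prove that one is necessary in the noise term of a guarantee covering all times.

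## 1 INTRODUCTION

A learner that tracks a moving target from noisy gradients has two sources of regret. It cannot anticipate the losses, and it can be misled about them afterwards. The first source is present with exact gradients and is governed by the Lipschitz constant $G$. Only the second is random. It is therefore natural to ask whether a demand for higher confidence should raise the part of the regret that scales with $G$, and by how much.

Earlier work leaves this open. Write $A$ for one plus the comparator's path length in units of the diameter $D$, and put $q=1-1/p$ and $h=\log(4/\delta)$. With exact gradients the optimal dynamic regret is $GD\sqrt{TA}$ (L. Zhang et al., 2018). Noise with a bounded $p$-th moment adds $\sigma DT^{1/p}A^q$ in expectation (Aggarwal, 2026a). Our starting point is Anonymous (2027), who proved the bound

$$O\big(GD\sqrt{T(A+h)}+\sigma DT^{1/p}(A+h)^q\big)\tag{1}$$

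on an event of probability $1-\delta$ common to all comparator paths. Three questions remain.

(i) *The bounds do not meet.* The lower bound of that paper has $\sqrt{TA}$ where (1) has $\sqrt{T(A+h)}$.

(ii) *An unknown horizon is charged to both terms.* Their horizon-free version adds an iterated logarithm to $h$ throughout, with no matching lower bound.

(iii) *Confidence multiplies the whole noise norm,* although each one-dimensional projection of the noise may be much smaller.

We introduce the **audited gradient filter** (AGF). Each round it replaces the observation by a surrogate of norm at most $G$ and passes the surrogate to a deterministic learner. Auditors bet on the difference between observation and surrogate, and the filter picks the surrogate that leaves them poorest. The true gradient is always a feasible choice, so their total wealth is a supermartingale. Table 1 compares the rates. The contributions are the following.

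- We prove a comparator-uniform bound with leading term $GD\sqrt{TA}$. The remaining interaction of $G$ and $h$ is a Poisson-type term. The bound implies (1), under the same assumptions and without the horizon as an input (Theorem 1).
- We prove that the Poisson-type term is necessary, even for fixed linear losses and a fixed comparator. This gives the minimax quantile on every convex domain (Theorem 3).
- We confine the confidence cost of the noise to its directional scale (Corollary 1), and identify the optimal almost-sure growth of static regret (Theorems 2 and 4).

Table 1: Dynamic regret for $D=1$, omitting constants and the cap $GT$.

| Ref. | Guarantee | Rate |
|---|---|---|
| L. Zhang et al. (2018) | exact gradients | $G\sqrt{TA}$ |
| Aggarwal (2026a) | expectation | $G\sqrt{TA}+\sigma T^{1/p}A^q$ |
| Anonymous (2027) | high prob., upper | $G\sqrt{T(A+h)}+\sigma T^{1/p}(A+h)^q$ |
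| Anonymous (2027) | high prob., lower, $\delta\ge e^{-T}/4$ | $G\sqrt{TA}+\sigma T^{1/p}(A+h)^q$ |
| This paper | high prob., upper and lower | $G\sqrt{TA}+\sigma T^{1/p}(A+h)^q+\dfrac{Gh}{\log(e+hG^p/(T\sigma^p))}$ |

## 2 RELATED WORK

### 2.1 Dynamic regret with noisy gradients

Path-length bounds go back to Zinkevich (2003). For heavy-tailed gradients and static comparators, J. Zhang & Cutkosky (2022) give high-probability guarantees and Liu (2026a) gives optimal expected regret. Aggarwal (2026a; 2026b) obtains expected dynamic and interval regret without knowledge of $G,\sigma,p$. We assume these scales known, as does Anonymous (2027). From that paper we take the model, the uniform criterion, the compensation of wealth by a known drift, and an analysis-only process driven by the noise. The last device already appears in Nemirovski et al. (2009).

### 2.2 Confidence terms and directional moments

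For a single fixed objective, Das et al. (2024) and Liu (2026b) use a directional moment to reduce the cost of confidence. H. Zhang et al. (2026) attain the optimal statistical term with unrestricted computation, through an online inequality for a fixed comparator. The last two works tune their methods to $T$ and $\delta$, and their error bounds contain $GDh/T$, the counterpart of regret $GDh$. W. Zhang et al. (2026) scale the martingale deviation by the noise level for strongly convex losses and sub-Gaussian noise. We know of no earlier lower bound for such a $G$-dependent confidence term in the small-noise regime. Its shape is that of the inequality of Bennett (1962). Our hard instance uses a binary symmetric channel, a feedback model studied for sequence prediction by Weissman & Merhav (2001).

### 2.3 Betting, minimum distance, and barriers

Acting so that a skeptic's capital cannot grow is the principle of defensive forecasting (Vovk et al., 2005). Comparing a fitted explanation of the data with the true one is the argument behind minimum-distance estimation (Donoho & Liu, 1988). Our filter combines the two. Its wealth factors follow Catoni (2012) and Wang & Ramdas (2023). Its matrix update adapts the barrier method of Batson et al. (2012), which Srivastava & Vershynin (2013) applied under weak moment assumptions. Hopkins et al. (2020) use matrix regret minimization for heavy-tailed mean estimation, and Devroye et al. (2016) study estimators that serve many confidence levels at once.

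## 3 SETTING: QUANTILES OF DYNAMIC REGRET

### 3.1 Notation

Norms are Euclidean, $\|r\|_H^2=r^\top Hr$, and $\Pi_{\mathcal X}$ is projection onto $\mathcal X$. For $u\in\mathcal X^n$ define

$$A_n=1+\frac1D\sum_{t=2}^n\|u_t-u_{t-1}\|\in[1,n],\qquad R_n(u)=\sum_{t=1}^n\big[f_t(x_t)-f_t(u_t)\big].$$

Let $R_n^\circ$ be the maximum of $R_n(u)$ over constant paths. Our bounds use the function

$$\Psi_T(B,\alpha)=\alpha T^{1/p}B^q+\frac{GB}{\log\big(e+BG^p/(T\alpha^p)\big)},\qquad B,\alpha>0.\tag{2}$$

The symbols $\lesssim,\gtrsim,\asymp$ hide numerical constants that depend on no parameter, not even $p$.

### 3.2 Protocol and minimax criterion

In round $t$ the learner plays $x_t\in\mathcal X$, suffers $f_t(x_t)$, and sees only one vector $\widehat g_t=g_t+\xi_t$. For a filtration $(\mathcal F_t)$, the objects $x_t,f_t,g_t$ are $\mathcal F_{t-1}$-measurable and $\widehat g_t$ is $\mathcal F_t$-measurable. We write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$.

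For $A\in[1,T]$, the minimax quantile $V_T(A,\delta)$ is the infimum of all $r$ for which some algorithm guarantees

$$\mathbb P\Big(\sup_{u:\,A_T\le A}R_T(u)>r\Big)\le\delta$$

on every instance satisfying the assumptions below. Algorithms in this definition may randomize and may know every parameter, including $T,A,\delta$.

### 3.3 Assumptions

**Assumption 1 (Domain).** $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $D>0$.

**Assumption 2 (Losses).** Each $f_t$ is convex and $G$-Lipschitz on $\mathcal X$, where $G>0$, and $g_t$ is a subgradient at $x_t$ with $\|g_t\|\le G$.

**Assumption 3 (Noise).** For some $p\in(1,2]$ and $0<s\le\sigma$, the conditional law of $\xi_t$ almost surely satisfies

$$\mathbb E_{t-1}\xi_t=0,\qquad \mathbb E_{t-1}\|\xi_t\|^p\le\sigma^p,\qquad \sup_{\|\nu\|=1}\mathbb E_{t-1}|\langle\nu,\xi_t\rangle|^p\le s^p.$$

For $s=\sigma$ the third condition follows from the second, and the model is that of Anonymous (2027). Following Liu (2026b), we call $\kappa=\sigma^2/s^2$ the effective dimension. Put

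$$\mathcal K=\{1,2,4,\dots\}\cap[1,\kappa],\qquad s_k=\sigma/\sqrt k\ge s\quad(k\in\mathcal K).$$

## 4 ALGORITHM: THE AUDITED GRADIENT FILTER

Here and in Appendix B we take $D=1$ and $0\in\mathcal X$. To reduce to this case, fix $z_\circ\in\mathcal X$ and use the losses $f_t(z_\circ+D\,\cdot)/D$ on $(\mathcal X-z_\circ)/D$. This preserves the feedback and $A_n$, and divides the regret by $D$.

### 4.1 One auditor: a direction, a metric, and a bet

An auditor has parameters $k\in\mathcal K$ and $\tau>0$. It stores a point $y_t\in\mathcal X$ and a symmetric matrix $Z_t$, initially $0$ and $I$. With $N_t=Z_t^{-1}-I$ and $S_t=k+\operatorname{tr}N_t^2$, it announces a metric and a wealth factor:

$$H_t=\frac{I+N_t}{k}+\frac{N_t^2}{S_t}+x_tx_t^\top+(x_t-y_t)(x_t-y_t)^\top,\tag{3}$$

$$F_t(r)=1+\frac{\langle r,x_t-y_t\rangle}{\tau}+72\,e^{2G/\tau}\,\frac{\|r\|_{H_t}^p}{\tau^p}.\tag{4}$$

It then receives a vector $r_t$. If $\|r_t\|_{H_t}\le\tau/3$, it *accepts* and sets $v_t=r_t/\tau$. Otherwise it *flags* the round and sets $v_t=0$. In both cases it updates

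$$y_{t+1}=\Pi_{\mathcal X}\Big(y_t-\frac{v_t}k\Big),\qquad Z_{t+1}=(1-\gamma_t)Z_t+\gamma_tI-\frac{v_tv_t^\top}{k},\qquad \gamma_t=\frac{4\|Z_t^{-1}v_t\|^2}{kS_t}.\tag{5}$$

The factor $e^{2G/\tau}$ lets the log-wealth gained in a flagged round cover the largest possible error of that round. It permits scales $\tau$ below $G$, which is the source of the logarithm in (2).

### 4.2 Scales, start times, and endowments

The function $b_k(\tau)=(s_k/\tau)^pe^{2G/\tau}$ decreases continuously from $\infty$ to $0$. Let $\tau_{k,0}$ solve $b_k(\tau)=1$, and put $\tau_{k,j}=2^j\tau_{k,0}$ and $b_{k,j}=b_k(\tau_{k,j})$. Then $b_{k,0}=1$ and $b_{k,j}\le b_{k,j-1}/2$.

For $k\in\mathcal K$ and $j\ge1$, auditor $(k,j)$ has scale $\tau_{k,j}$. Its start time and initial wealth are

$$t_{k,j}=\lceil1/b_{k,j-1}\rceil,\qquad \omega_{k,j}=\frac1{k\,b_{k,j-1}}.\tag{6}$$

Endowments grow with the start time. This is what avoids an iterated logarithm at every fixed horizon.

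### 4.3 Choosing the surrogate

Let $\mathcal L$ be the deterministic horizon-free learner of Fact A.1.

> **Algorithm 1** AGF
>
> **Require:** $\mathcal X,D,G,\sigma,p$, and optionally $s$ (default $s=\sigma$).
>
> For $t=1,2,\dots$:
> 1. Start every auditor with $t_{k,j}=t$, with wealth $w_t^{k,j}=\omega_{k,j}$.
> 2. Play the point $x_t$ proposed by $\mathcal L$ and observe $\widehat g_t$.
> 3. Summing over the started auditors, compute
> $$\widetilde g_t=\arg\min_{\|g\|\le G}\ \sum_{k,j}w_t^{k,j}e^{-576b_{k,j}}F_t^{k,j}(\widehat g_t-g).$$
> 4. Give $r_t=\widehat g_t-\widetilde g_t$ to each started auditor, apply (5), and set $w_{t+1}^{k,j}=w_t^{k,j}e^{-576b_{k,j}}F_t^{k,j}(r_t)$.
> 5. Give $\widetilde g_t$ to $\mathcal L$.

Lemmas 1 and 2 show that $H_t\succ0$ and $F_t>0$. Step 3 is therefore a strictly convex problem over a ball. Its minimizer is unique and continuous in the data, hence measurable. At most $|\mathcal K|\log_2(2t)$ auditors run in round $t$. When $s=\sigma$, the matrices can be dropped (Remark 1).

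## 5 MAIN RESULTS: FROM AUDITED SURROGATES TO THE MINIMAX QUANTILE

Appendix A states the imported results and the elementary properties of $\Psi$. Appendix B proves the upper bounds and Appendix C the lower bounds. Assumptions 1–3 are in force throughout, and $C=24000$. We have not optimized this constant, which is larger than those of Anonymous (2027).

### 5.1 The main bound

**Theorem 1 (Comparator-uniform regret at every horizon and confidence).** *Run Algorithm 1. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the inequality*

$$R_n(u)\le\min\Big\{GDn,\ 121\,GD\sqrt{TA_n}+CD\,\Psi_T\big(kA_n+h,\ \sigma/\sqrt k\big)\Big\}\tag{7}$$

*holds for all $n\le T$, all $u\in\mathcal X^n$ and all $k\in\mathcal K$. In particular, taking $k=1$,*

$$R_n(u)\lesssim GD\sqrt{TA_n}+\sigma DT^{1/p}(A_n+h)^q+\frac{GDh}{\log\big(e+hG^p/(T\sigma^p)\big)}.\tag{8}$$

The path may be selected after all feedback has been seen. The theorem implies (1): the last term of (8) is at most $GD\sqrt{Th}$ when $h\le T$, and the cap $GDn$ suffices when $h>T$. For $h\le\sqrt{TA_n}$ the last term is absorbed by the first. In that range the $G$-dependent part of the regret pays nothing for confidence.

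**Corollary 1 (Directional noise).** *On the event of Theorem 1,*

$$R_n(u)\le121\,GD\sqrt{TA_n}+2CD\,\Psi_T(\kappa A_n+h,\ s).\tag{9}$$

*If $p=2$, then also $R_n(u)\lesssim D\big[(G+\sigma)\sqrt{TA_n}+s\sqrt{Th}+Gh\big]$.*

For $p=2$, the number $\sigma^2$ bounds the trace of the conditional covariance and $s^2$ bounds its largest eigenvalue. Path length is charged to the trace, and confidence to the largest eigenvalue.

### 5.2 All horizons on one event

**Theorem 2 (Time-uniform bound).** *Let $m_n=1+\lfloor\log_2n\rfloor$ and $h_n=\log(4m_n(m_n+1)/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_n(u)\le172\,GD\sqrt{nA_n}+2CD\,\Psi_n\big(kA_n+h_n,\ \sigma/\sqrt k\big)$$

*for all $n\ge1$, $u\in\mathcal X^n$ and $k\in\mathcal K$. Moreover, almost surely,*

$$\limsup_{n\to\infty}\frac{R_n^\circ}{sDn^{1/p}(\log\log n)^q}\le6C.$$

### 5.3 Lower bounds and tightness

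**Theorem 3 (The minimax quantile).** *Let $T\ge1$, $A\in[1,T]$ and $0<\delta\le1/32$.*

*(a) If $s=\sigma$ and $\mathcal X$ has diameter exactly $D$, then*

$$V_T(A,\delta)\asymp D\min\Big\{GT,\ G\sqrt{TA}+\sigma T^{1/p}(A+h)^q+\frac{Gh}{\log\big(e+hG^p/(T\sigma^p)\big)}\Big\}.$$

*(b) If $\mathcal X$ is a ball of diameter $D$ in dimension $d\ge\lfloor\kappa\rfloor$ and $\kappa^2A\le T$, then*

$$V_T(A,\delta)\asymp D\min\big\{GT,\ G\sqrt{TA}+\Psi_T(\kappa A+h,s)\big\}.$$

*Algorithm 1 attains both rates.*

The third term in (a) can dominate only when $h$ exceeds both $\sqrt{TA}$ and $T(\sigma/G)^p$. It reflects the Poisson upper tail of the number of rounds whose noise is as large as the gradient. As an example, take $G=D=A=1$, $\sigma=1/T$ and $h=T^{3/4}$. The earlier upper and lower bounds are of order $T^{7/8}$ and $T^{1/2}$. The true order is $T^{3/4}/\log T$, so both were off by a power of $T$.

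**Theorem 4 (The iterated logarithm is necessary).** *Let $\mathcal X$ have diameter exactly $D$. For every algorithm there are a fixed infinite sequence of affine losses and an admissible oracle for which, almost surely,*

$$\limsup_{n\to\infty}\frac{R_n^\circ}{sDn^{1/p}(\log\log n)^q}\ge\frac1{12}.$$

## 6 CONCLUSION

Under a conditional $p$-th moment bound, the minimax quantile of dynamic regret is the sum of a noiseless term, a heavy-tail term and a Poisson-type term, capped at $GDT$. One filter attains it for every horizon, path budget and confidence level. The filter needs the scales $(D,G,\sigma,p)$, and we prove its directional refinement optimal only for $\kappa^2A\le T$. The Poisson lower bound uses changing losses, so it does not settle the corresponding question for a fixed objective.

## REPRODUCIBILITY STATEMENT

The paper is theoretical and reports no experiments. Beyond textbook results, the proofs use only Facts A.1–A.3.

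## A AUXILIARY TOOLS

### A.1 Imported results

**Fact A.1** (Anonymous, 2027, Corollary 4; the rate is due to L. Zhang et al., 2018). *There is a deterministic algorithm $\mathcal L$ with inputs $(\mathcal X,D,G)$ and the following guarantee. For any vectors $c_t$ with $\|c_t\|\le G$, it chooses $x_t\in\mathcal X$ measurably from $c_1,\dots,c_{t-1}$, and $\sum_{t\le n}\langle c_t,x_t-u_t\rangle\le105\,GD\sqrt{nA_n}$ for all $n$ and $u\in\mathcal X^n$.*

**Fact A.2** (Zinkevich, 2003; in this form Anonymous, 2027, Lemma 2). *If $\eta>0$, $y_1\in\mathcal X$ and $y_{t+1}=\Pi_{\mathcal X}(y_t-\eta v_t)$ for arbitrary vectors $v_t$, then every $u\in\mathcal X^n$ satisfies $\sum_{t\le n}\langle v_t,y_t-u_t\rangle\le D^2A_n/\eta+\frac\eta2\sum_{t\le n}\|v_t\|^2$.*

**Fact A.3** (Anonymous, 2027, Theorems 5 and 8). *Let $\mathcal X=[-D/2,D/2]$ and fix a possibly randomized algorithm.*

*(a) For each integer $K\in[1,T]$ there are a noiseless instance and a path with $A_T\le K$ such that $\mathbb P(R_T(u)\ge GD\sqrt{TK}/40)\ge1/16$.*

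*(b) For $e^{-T}/4\le\delta'\le1/8$ there are an instance with $\mathbb E_{t-1}|\xi_t|^p\le s^p$ and a constant path such that $R_T(u)\ge\frac D4\min\{GT,\ sT^{1/p}\log^q(1/(4\delta'))\}$ with probability at least $2\delta'$.*

### A.2 Properties of the rate function

**Lemma A.4.** *Let $b(\tau)=(\alpha/\tau)^pe^{2G/\tau}$.*

*(a) $\Psi_T(B,\alpha)$ is nondecreasing in $T,B,\alpha$ and subadditive in $B$. Both $\Psi_{2T}(B,\alpha)$ and $\Psi_T(B,\sqrt2\alpha)$ are at most $2\Psi_T(B,\alpha)$.*

*(b) If $b(\tau)=B/T$, then $B\tau\le5\Psi_T(B,\alpha)$.*

*(c) If $b(\tau)=1$ and $B\ge T$, then $\min\{GT,B\tau\}\le5\Psi_T(B,\alpha)$.*

*Proof.* (a) Monotonicity in $T$ and $\alpha$ is clear. Monotonicity in $B$ follows by differentiation, since $\log(e+z)>z/(e+z)$. The ratio $\Psi_T(B,\alpha)/B$ decreases in $B$, which gives subadditivity. The two remaining bounds follow from $\log(e+z/2)\ge\frac12\log(e+z)$.

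For (b) and (c), put $\beta=G/\tau$. Since $\beta^p\le e^\beta$,

$$b(\tau)(G/\alpha)^p=\beta^pe^{2\beta}\le e^{3\beta}.$$

(b) If $\beta\ge1/2$, the logarithm in (2) is at most $3\beta+\log2\le5\beta$. Hence $\Psi_T\ge GB/(5\beta)=B\tau/5$. If $\beta<1/2$, then $B/T\le e(\alpha/\tau)^p$, so $B\tau\le e\,\alpha T^{1/p}B^q$.

(c) Put $x=B/T\ge1$. The logarithm in (2) is at most $\log((e+1)xe^{3\beta})\le2x+3\beta$. Therefore $\Psi_T\ge GB/(5\max\{x,\beta\})=\frac15\min\{GT,B\tau\}$. □

## B PROOFS OF THE UPPER BOUNDS

Recall that $D=1$ and $0\in\mathcal X$, so all points of $\mathcal X$ have norm at most one. Lemmas 1 and 2 are deterministic. They concern one auditor with parameters $(k,\tau)$, started in round $a$ and given arbitrary $x_t\in\mathcal X$ and $r_t\in\mathbb R^d$.

**Lemma 1 (Barrier invariant).** *In every round, $0\prec Z_t\preceq I$ and $\operatorname{tr}N_t\le k$. For $a\le m\le n$ and $u\in\mathcal X^n$,*

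$$\sum_{t=a}^m\langle v_t,u_t\rangle^2\le2kA_n+8\sum_{t=a}^m\Big(\frac{\|v_t\|^2}k+\frac{\|N_tv_t\|^2}{S_t}\Big).\tag{10}$$

*Proof.* The invariant holds initially. Assume it in round $t$ and omit that index. Then $N\succeq0$, and $\|v\|_H\le1/3$ whether or not the round is flagged. From $Z^{-1}=I+N$ and $S\ge k$,

$$k\gamma\le8\Big(\frac{\|v\|^2}k+\frac{\|Nv\|^2}S\Big)\le8\|v\|_H^2\le1.\tag{11}$$

Thus $\gamma\le1$. The matrix $M=(1-\gamma)Z+\gamma I$ commutes with $Z$ and satisfies $Z\preceq M\preceq I$.

Each eigenvalue $\lambda$ of $N$ lies in $[0,k]$, so $\gamma\lambda\le1$. The corresponding eigenvalue of $M^{-1}-I$ is

$$\lambda-\frac{\gamma\lambda(1+\lambda)}{1+\gamma\lambda}\le\lambda-\frac\gamma2(\lambda+\lambda^2).$$

Summing over eigenvalues gives

$$\operatorname{tr}(M^{-1}-I)\le\Big(1-\frac\gamma2\Big)k-\frac\gamma2\operatorname{tr}N^2=k-\frac{\gamma S}2.$$

Next, $v^\top M^{-1}v/k\le v^\top Z^{-1}v/k\le\|v\|_H^2\le1/9$. Hence $Z_{t+1}=M-vv^\top/k$ satisfies $0\prec Z_{t+1}\preceq I$. Commutativity gives $M^{-2}\preceq Z^{-2}$, so by the Sherman–Morrison formula

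$$\operatorname{tr}Z_{t+1}^{-1}-\operatorname{tr}M^{-1}=\frac{\|M^{-1}v\|^2/k}{1-v^\top M^{-1}v/k}\le\frac{2\|Z^{-1}v\|^2}k=\frac{\gamma S}2.$$

The last two displays give $\operatorname{tr}N_{t+1}\le k$, which completes the induction.

For (10), update (5) implies $v_tv_t^\top\preceq k(Z_t-Z_{t+1})+k\gamma_tI$. Summation by parts, with $0\preceq Z_t\preceq I$, gives

$$\sum_{t=a}^mu_t^\top(Z_t-Z_{t+1})u_t\le1+\sum_{t=a+1}^m(u_t-u_{t-1})^\top Z_t(u_t+u_{t-1})\le2A_n.$$

Now apply the first inequality of (11). □

Define the capped score

$$\psi(z)=\min\{z+z^2,\ 2G/\tau+1/4\}.$$

Since $\psi\ge-1/4$, all real $z,z'$ satisfy

$$\psi(z)+\psi(z')\ge\min\{z+z',\ 2G/\tau\}.\tag{12}$$

Indeed, the left side is at least $z+z'$ if neither value is capped, and at least $2G/\tau$ otherwise.

**Lemma 2 (The wealth factors dominate every path's score).** *Every $F_t$ is strictly positive. For $a\le m\le n$ and $u\in\mathcal X^n$,*

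$$\sum_{t=a}^m\psi\Big(\frac{\langle r_t,x_t-u_t\rangle}\tau\Big)\le5kA_n+\sum_{t=a}^m\log F_t(r_t).$$

*Proof.* Put $z_t=\langle v_t,x_t-u_t\rangle$. Fact A.2 with $\eta=1/k$ gives

$$\sum_{t=a}^m z_t\le kA_n+\sum_{t=a}^m\Big[\langle v_t,x_t-y_t\rangle+\frac{\|v_t\|^2}{2k}\Big].$$

Also $z_t^2\le2\langle v_t,x_t\rangle^2+2\langle v_t,u_t\rangle^2$. Applying (10) and comparing the resulting terms with (3), we obtain

$$\sum_{t=a}^m(z_t+z_t^2)\le5kA_n+\sum_{t=a}^m\big[\langle v_t,x_t-y_t\rangle+17\|v_t\|_{H_t}^2\big].\tag{13}$$

Flagged rounds contribute zero to both sums in (13).

Fix a round, and write $c=\langle r_t,x_t-y_t\rangle/\tau$ and $\varrho=\|r_t\|_{H_t}/\tau$. By (3), $|c|\le\varrho$.

If the round is accepted, then $\varrho\le1/3$. We have $e^c\le1+c+c^2$, and convexity gives $e^{17\varrho^2}-1\le9(e^{17/9}-1)\varrho^2$. Therefore

$$e^{c+17\varrho^2}\le1+c+\big[1+9e^{1/3}(e^{17/9}-1)\big]\varrho^2\le1+c+72\varrho^p\le F_t(r_t).$$

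If the round is flagged, then $\varrho>1/3$ and so $\varrho^p\ge\varrho/3$. Therefore

$$F_t(r_t)\ge1-\varrho+24e^{2G/\tau}\varrho\ge7e^{2G/\tau}\ge e^{2G/\tau+1/4}.$$

These two cases prove positivity. On accepted rounds, bound $\psi$ by $z_t+z_t^2$ and use (13) with the first case. On flagged rounds, bound $\psi$ by its cap and use the second case. □

For the analysis, give each auditor a *shadow* with the same parameters, start time and endowment. The shadow sees the same points $x_t$ but receives $-\xi_t$ in place of $r_t$. Its quantities carry a prime. The round-$t$ states of all auditors and shadows are $\mathcal F_{t-1}$-measurable.

**Lemma 3 (One wealth event).** *Fix $T$ and $\delta$. With probability at least $1-\delta$, every auditor and every $m$ with $t_{k,j}\le m\le T$ satisfy $w_{m+1}^{k,j}\,w_{m+1}'^{\,k,j}\le(4T/\delta)^2$.*

*Proof.* Take any auditor or shadow and write $H_t=I/k+U$. The matrix $U$ is predictable and positive semidefinite. Lemma 1 gives $\operatorname{tr}U\le4$.

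Let $\zeta$ be an independent standard Gaussian vector. A standard normal variable has $p$-th absolute moment at least $(2/\pi)^{p/2}\ge2/\pi$. Fubini's theorem and Assumption 3 therefore give

$$\mathbb E_{t-1}(\xi_t^\top U\xi_t)^{p/2}\le\frac\pi2\,\mathbb E_\zeta\mathbb E_{t-1}|\langle U^{1/2}\zeta,\xi_t\rangle|^p\le\frac\pi2s^p(\operatorname{tr}U)^{p/2}\le7s_k^p.$$

Since $x\mapsto x^{p/2}$ is subadditive, $\mathbb E_{t-1}\|\xi_t\|_{H_t}^p\le k^{-p/2}\sigma^p+7s_k^p=8s_k^p$. The linear term of (4) is centred, so

$$\mathbb E_{t-1}F_t(\pm\xi_t)\le1+576\,b_{k,j}\le e^{576b_{k,j}}.\tag{14}$$

Let $W_t$ be the total wealth of the auditors with $t_{k,j}\le T$, counting each at its endowment until it starts. Define $W_t'$ in the same way for their shadows. For these auditors the numbers $1/b_{k,j-1}$ are at most $T$, and they at least double with $j$. Hence

$$W_1=W_1'\le\sum_{k\in\mathcal K}\frac{2T}k\le4T.$$

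By (14), $(W'_t)_{t\le T+1}$ is a supermartingale. The vector $g_t$ is feasible in Step 3 of Algorithm 1, so $W_{t+1}$ is at most the value it would take with $r_t=\xi_t$. Thus (14) also gives $\mathbb E_{t-1}W_{t+1}\le W_t$.

By Ville's inequality for nonnegative supermartingales, $W_t+W_t'\le8T/\delta$ for all $t\le T+1$ with probability at least $1-\delta$. The claim follows from $ww'\le(w+w')^2/4$. □

**Lemma 4 (Error of the filter).** *On the event of Lemma 3, all $n\le T$, $u\in\mathcal X^n$ and $k\in\mathcal K$ satisfy*

$$\sum_{t=1}^n\langle g_t-\widetilde g_t,x_t-u_t\rangle\le C\,\Psi_T(kA_n+h,s_k)+8G\log_2(2T).$$

*Proof.* The event involves no comparator. Fix an outcome in it, and then fix $n,u,k$. We omit the index $k$ and put $B=kA_n+h\ge1$ and $\Delta_t=\langle g_t-\widetilde g_t,x_t-u_t\rangle$.

We have $\Delta_t\le2G$ and $g_t-\widetilde g_t=r_t-\xi_t$. Inequality (12) at scale $\tau_j$ therefore gives

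$$\frac{\Delta_t}{\tau_j}\le\psi\Big(\frac{\langle r_t,x_t-u_t\rangle}{\tau_j}\Big)+\psi\Big(\frac{\langle-\xi_t,x_t-u_t\rangle}{\tau_j}\Big).$$

Sum this over $J=\{t_j,\dots,m\}$ with $m\le n$, and apply Lemma 2 to auditor $j$ and to its shadow. The wealth update gives $\sum_{t\in J}\log F_t(r_t)=\log(w_{m+1}/\omega_j)+576b_j|J|$, and likewise for the shadow. By Lemma 3 and (6),

$$\begin{aligned}\sum_{t\in J}\Delta_t&\le2\tau_j\big[5kA_n+h+\log k+\log(Tb_{j-1})+576b_j|J|\big]\\&\le2\tau_j\big[6B+\log(Tb_{j-1})+576b_j|J|\big].\end{aligned}\tag{15}$$

*Case $B\le T$.* Let $\tau_*\ge\tau_0$ solve $b(\tau_*)=B/T$, and choose $i\ge1$ with $\tau_{i-1}\le\tau_*<\tau_i$. Then

$$b_i<B/T\le b_{i-1}\le2^{1-i},$$

so $i\le\log_2(2T)$. Since $t_1=1$, the sets

$$J_j=[t_j,t_{j+1})\cap\{1,\dots,n\}\quad(1\le j<i),\qquad J_i=[t_i,\infty)\cap\{1,\dots,n\}$$

partition $\{1,\dots,n\}$. For $j<i$ we have $b_j|J_j|\le b_j(t_{j+1}-1)\le1\le B$. Also $b_i|J_i|\le b_iT\le B$. Moreover, for $j\le i$,

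$$\log(Tb_{j-1})=\log B+\log\frac{b(\tau_{j-1})}{b(\tau_*)}\le B+p\log\frac{\tau_*}{\tau_{j-1}}+\frac{2G}{\tau_{j-1}}\le B+2(i-j+1)+\frac{4G}{\tau_j}.$$

By (15), the set $J_j$ contributes at most $2\tau_j[583B+2(i-j+1)]+8G$. This bound also holds if $J_j$ is empty. Because $\tau_i\le2\tau_*$, we have $\sum_{j\le i}\tau_j\le4\tau_*$ and $\sum_{j\le i}(i-j+1)\tau_j\le8\tau_*$. Hence

$$\sum_{t\le n}\Delta_t\le4696\,B\tau_*+8G\log_2(2T).$$

Lemma A.4(b) finishes this case, since $5\cdot4696\le C$.

*Case $B>T$.* Inequality (15) with $j=1$ and $J=\{1,\dots,n\}$ gives $\sum_{t\le n}\Delta_t\le2332\,B\tau_0$. The sum is also at most $2GT$. By Lemma A.4(c), it is at most $11660\,\Psi_T(B,s_k)$. □

*Proof of Theorem 1.* Convexity gives

$$R_n(u)\le\sum_{t\le n}\langle\widetilde g_t,x_t-u_t\rangle+\sum_{t\le n}\langle g_t-\widetilde g_t,x_t-u_t\rangle.$$

Since $\|\widetilde g_t\|\le G$, Fact A.1 bounds the first sum by $105G\sqrt{TA_n}$ on every outcome. Lemma 4 bounds the second, and $8\log_2(2T)\le16\sqrt T$. Lipschitz continuity gives the cap $Gn$. Undoing the normalization proves (7).

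For (8), subadditivity gives $\Psi_T(A_n+h,\sigma)\le\sigma T^{1/p}A_n^q+GA_n+\Psi_T(h,\sigma)$, and $A_n\le\sqrt{TA_n}$. □

**Remark 1 (No matrices when $s=\sigma$).** For $k=1$ one may set $H_t=I$ and discard $Z_t$. Then (13) follows directly from $z_t^2\le\|v_t\|^2$, the bound $|c|\le\varrho$ follows from the diameter, and (14) follows from the norm moment. The rest of the proof is unchanged. Step 3 now minimizes a function $c_0\|\widehat g_t-g\|^p-\langle c_1,g\rangle$ over a ball. Its minimizer lies in the span of $\widehat g_t$ and $c_1$, so the problem is at most two-dimensional.

*Proof of Corollary 1.* The largest $k\in\mathcal K$ satisfies $k\le\kappa$ and $s_k\le\sqrt2s$. Lemma A.4(a) then gives (9).

For $p=2$, take the largest $k\in\mathcal K$ with $k\le\max\{1,h/A_n\}$. Then $kA_n\le A_n+h$ and $2k>\min\{\kappa,h/A_n\}$. Consequently

$$\Psi_T(kA_n+h,s_k)\le\sigma\sqrt{TA_n}+\sigma\sqrt{Th/k}+G(A_n+2h),$$

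and $\sigma\sqrt{Th/k}\le\sqrt2\max\{s\sqrt{Th},\ \sigma\sqrt{TA_n}\}$. Substitute into (7) and use $A_n\le\sqrt{TA_n}$. □

*Proof of Theorem 2.* For each $m\ge1$, apply Theorem 1 to the same run with $T=2^m$ and failure probability $\delta/(m(m+1))$. These probabilities sum to $\delta$. Given $n$, use $m=m_n$, for which $n\le T\le2n$. The first claim follows from $121\sqrt2\le172$ and Lemma A.4(a).

On this event, the largest $k\in\mathcal K$ gives

$$R_n^\circ\le172\,GD\sqrt n+4CD\big[sn^{1/p}(\kappa+h_n)^q+G(\kappa+h_n)\big].$$

Here $h_n\sim2\log\log n$, and both terms containing $G$ are $o(n^{1/p}(\log\log n)^q)$. The limit superior is therefore at most $4C\cdot2^q\le6C$. Since $\delta$ is arbitrary, this holds almost surely. □

## C PROOFS OF THE LOWER BOUNDS

A randomized learner is a deterministic function of its feedback and of an independent seed.

Instances on $[-D/2,D/2]$ transfer to every domain of diameter exactly $D$. Choose $x^\pm\in\mathcal X$ at distance $D$, and put $\nu=(x^+-x^-)/D$ and $\chi(x)=\langle\nu,x-(x^++x^-)/2\rangle$. The map $\chi$ sends $\mathcal X$ onto the interval and is an isometry on the segment $[x^-,x^+]$. Use the losses $f_t\circ\chi$ and the feedback $\widehat g_t\nu$. Assumption 3 then holds whenever the centred scalar noise has $p$-th moment at most $s^p$.

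**Lemma 5 (Undetectable sign flips).** *Let $\mathcal X=[-D/2,D/2]$ and $\rho=\frac18\min\{1,(s/G)^p\}$. Let $\ell$ be an integer with $\max\{6\sqrt T,\rho T\}\le\ell\le T/4$. For every algorithm there are fixed linear losses, an admissible oracle and a fixed constant path $u$ such that*

$$\mathbb P\big(R_T(u)\ge GD\ell/4\big)\ge\frac18\Big(\frac{\rho T}{30\,\ell}\Big)^{\ell}.$$

*Proof.* Put $\mu=G(1-2\rho)\ge3G/4$. For signs $\theta_1,\dots,\theta_T$, let $f_t(x)=\mu\theta_tx$. The oracle draws independent Bernoulli$(\rho)$ variables $\varphi_t$ and returns $GY_t$, where $Y_t=\theta_t(1-2\varphi_t)$. For fixed signs this feedback is unbiased, and

$$\mathbb E|\xi_t|^p=(1-\rho)(2G\rho)^p+\rho\big(2G(1-\rho)\big)^p\le8G^p\rho\le s^p.$$

Now draw the signs independently and uniformly. Then $Y$ is a uniform sign sequence *independent of* $\varphi$, and $x_t$ is a function of the seed and $Y_1,\dots,Y_{t-1}$. For $\epsilon\in\{-1,1\}$ put $a_t^\epsilon=Y_t(\epsilon D/2-x_t)$. Since $\theta_t=Y_t(1-2\varphi_t)$, the regret against $\epsilon D/2$ equals

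$$\mu\Big(2\sum_t\varphi_ta_t^\epsilon-\sum_ta_t^\epsilon\Big).\tag{16}$$

The $a_t^\epsilon$ are martingale differences bounded by $D$. By Chebyshev's inequality, $\mathbb P(\sum_ta_t^\epsilon>3D\sqrt T)\le1/9$ for each $\epsilon$.

Let $\epsilon_t=1$ if $x_t\le0$, and $\epsilon_t=-1$ otherwise. The indicators $\mathbf 1\{Y_t=\epsilon_t\}$ are independent fair bits. With probability at least $1/2$, at least $T/2$ of them equal one. Put $J_\epsilon=\{t:Y_t=\epsilon_t=\epsilon\}$. On $J_\epsilon$ we have $a_t^\epsilon=D/2-\epsilon x_t\ge D/2$.

Because $1/2-2/9>1/4$, there is a fixed $\epsilon$ for which the event

$$E=\Big\{|J_\epsilon|\ge T/4,\quad\sum_ta_t^\epsilon\le3D\sqrt T\Big\}$$

has probability at least $1/8$. This event depends only on the seed and $Y$.

Condition on a seed and a sequence $Y$ in $E$. The probability that exactly $\ell$ flips occur, all inside $J_\epsilon$, is

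$$\binom{|J_\epsilon|}{\ell}\rho^\ell(1-\rho)^{T-\ell}\ge\Big(\frac{\rho T}{4\ell}\Big)^\ell e^{-2\rho T}\ge\Big(\frac{\rho T}{30\,\ell}\Big)^\ell.$$

The last step uses $\rho T\le\ell$ and $4e^2<30$. When this happens, (16) is at least $\mu D(\ell-3\sqrt T)\ge GD\ell/4$.

The resulting probability is an average over the sign sequences $\theta$, so some fixed $\theta$ attains the bound. □

The next lemma repeats a hidden-coordinate construction on consecutive blocks. Static constructions of this kind appear in Cherapanamjeri et al. (2022) and Liu (2026b). The case $k=1$ is the block construction of Aggarwal (2026a) and Anonymous (2027).

**Lemma 6 (Path length times effective dimension).** *Let $\mathcal X$ be the centred ball of diameter $D$ in $\mathbb R^d$. Let $k,K$ be positive integers with $k\le\min\{\kappa,d\}$ and $kK\le T$. For every algorithm there are an admissible instance and a fixed path with $A_T\le K$ such that*

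$$\mathbb P\Big(R_T(u)\ge\frac D{64}\min\{GT,\ sT^{1/p}(kK)^q\}\Big)\ge\frac18.$$

*Proof.* Put $m=\lfloor T/K\rfloor\ge k$, $\rho=k/(4m)$ and $\mu=\min\{G,s\rho^q/2\}$. Use $K$ blocks of length $m$. In any remaining rounds the losses are zero and the comparator stays put.

Each block has a sign vector $\theta\in\{-1,1\}^k$, placed in the first $k$ coordinates. Its loss is $\mu\langle\theta,x\rangle/\sqrt k$ and its comparator is $-D\theta/(2\sqrt k)$. The oracle returns zero with probability $1-\rho$. Otherwise it returns $(\mu\sqrt k/\rho)\theta_i\mathbf e_i$, where $\mathbf e_i$ is the $i$-th basis vector and $i\le k$ is uniform.

This feedback is unbiased and has $L^p$ norm $\mu\sqrt k\rho^{-q}$. For a unit vector $\nu$, Jensen's inequality gives $\frac1k\sum_{i\le k}|\nu_i|^p\le k^{-p/2}$. The projection of the feedback on $\nu$ therefore has $L^p$ norm at most $\mu\rho^{-q}$. Centring at most doubles these norms, giving the bounds $s\sqrt k\le\sigma$ and $s$. So Assumption 3 holds.

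Draw all signs independently and uniformly. The regret in round $t$ of a block is

$$\mu\big(D/2+\langle\theta,x_t\rangle/\sqrt k\big)\in[0,\mu D].$$

Let $Q_t$ count the coordinates of the current block revealed before round $t$, so that $\mathbb EQ_t\le m\rho=k/4$. Given the seed and past feedback, the other signs of the block remain uniform. Hence

$$\mathbb E\langle\theta,x_t\rangle\ge-\frac D2\,\mathbb E\sqrt{Q_t}\ge-\frac{D\sqrt k}4.$$

Thus $\mathbb ER_T\ge\mu DKm/4$, while $0\le R_T\le\mu DKm$. It follows that $\mathbb P(R_T\ge\mu DKm/8)\ge1/8$, and some fixed choice of signs attains this probability. Finally, $Km\ge T/2$ and $\rho^q\ge\frac12(kK/T)^q$, which give the stated threshold. □

*Proof of Theorem 3.* The upper bounds follow from (7)–(9) and the monotonicity of $\Psi$.

We prove both lower bounds together. In (a) we have $\kappa=1$, so $\kappa^2A\le T$ holds and every construction used is one-dimensional. Write $V=V_T(A,\delta)/D$. If every algorithm has an instance on which it suffers regret at least $Dr$ with probability greater than $\delta$, then $V\ge r$.

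Apply Fact A.3(a) and Lemma 6 with $K=\lfloor A\rfloor$ and $k=\lfloor\kappa\rfloor$. They give

$$V\gtrsim G\sqrt{TA},\qquad V\gtrsim\min\{GT,\ sT^{1/p}(\kappa A)^q\}.\tag{17}$$

Apply Fact A.3(b) with $\delta'=\max\{\delta,e^{-T}/4\}$. Since $h\ge\log128$, we have $\log(1/(4\delta'))\ge\frac37\min\{T,h\}$. Hence

$$V\gtrsim\min\big\{GT,\ sT^{1/p}\min\{T,h\}^q\big\}.\tag{18}$$

Now put

$$z=\frac{hG^p}{Ts^p},\qquad L=\log(e+z),\qquad\ell_0=\min\{T,h/L\},\qquad\ell=\lfloor\ell_0/40\rfloor.$$

We claim that

$$V\gtrsim G\ell_0.\tag{19}$$

Let $\rho$ be as in Lemma 5. There are three cases.

- If $\ell<6\sqrt T$, then $\ell_0\le280\sqrt T$, and (17) gives (19).
- If $6\sqrt T\le\ell<\rho T$, then $\ell_0\le80\ell\le10T(s/G)^p$. Also $\ell_0\le\min\{T,h\}$. Therefore $G\ell_0=G\ell_0^{1/p}\ell_0^q\le10sT^{1/p}\min\{T,h\}^q$ and $G\ell_0\le GT$. So (18) gives (19).
- Otherwise Lemma 5 applies. We have $30\ell/(\rho T)\le6(\ell_0/T)\max\{1,(G/s)^p\}\le6\max\{1,z\}\le e^{3L}$. The probability in that lemma is thus at least $\frac18e^{-3h/40}$. This exceeds $\delta=4e^{-h}$ because $e^{37h/40}\ge128^{37/40}>32$. Hence $V\ge G\ell/4\ge G\ell_0/320$.

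Next we show that

$$V\gtrsim\min\{GT,\ \Psi_T(h,s)\}.\tag{20}$$

For $h\le T$, combine (18) and (19). For $h>T$ and $z<1$, we have $\ell_0\ge T/2$, so (19) suffices. For $h>T$ and $z\ge1$, we have $L\le2\sqrt z\le2z^{1/p}$. Then $sT^{1/p}h^q=Ghz^{-1/p}\le2Gh/L$, and (19) again suffices.

Finally, subadditivity and $\kappa A\le\sqrt{TA}$ give

$$\Psi_T(\kappa A+h,s)\le sT^{1/p}(\kappa A)^q+G\sqrt{TA}+\Psi_T(h,s).$$

Together with (17) and (20), this proves (b). The same two bounds and $(A+h)^q\le A^q+h^q$ prove (a). □

*Proof of Theorem 4.* Work on $[-D/2,D/2]$. Epoch $i\ge1$ has length $m_i=25^i$ and ends at time $n_i\le\frac{25}{24}m_i$. Put

$$\rho_i=\frac{\log(i+1)}{2m_i},\qquad\mu_i=\min\{G,\ s\rho_i^q/2\}.$$

In epoch $i$ the loss is $\mu_i\theta_ix$, for an independent uniform sign $\theta_i$. In each round the oracle independently returns $\mu_i\theta_i/\rho_i$ with probability $\rho_i$, and zero otherwise. For every fixed sign sequence it is admissible, by the calculation in Lemma 6 with $k=1$.

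Let $E_i$ be the event that all feedback in epoch $i$ is zero and that $\theta_i\sum_tx_t\ge0$, where the sum runs over that epoch. Given the seed and the earlier epochs, the decisions made under zero feedback are determined. The conditional probability of $E_i$ is therefore at least

$$\tfrac12(1-\rho_i)^{m_i}\ge\tfrac12e^{-2\rho_im_i}=\frac1{2(i+1)}.$$

These numbers have a divergent sum. By Lévy's conditional Borel–Cantelli lemma, infinitely many $E_i$ occur almost surely.

For all large $i$ we have $\mu_i<G$. Then $\mu_im_i=\frac s2m_i^{1/p}(\frac12\log(i+1))^q$, and $\mu_jm_j\le5^{j-i}\mu_im_i$ for every $j<i$.

On $E_i$, the regret in epoch $i$ against $-\theta_iD/2$ is at least $D\mu_im_i/2$. The earlier epochs reduce it by at most $D\sum_{j<i}\mu_jm_j\le D\mu_im_i/4$. Hence

$$R_{n_i}^\circ\ge\frac{sD}8\,m_i^{1/p}\Big(\frac{\log(i+1)}2\Big)^q.$$

Since $\log(i+1)\sim\log\log n_i$, the limit superior in the theorem is almost surely at least $\frac18\cdot\frac{24}{25}\cdot2^{-1/2}>\frac1{12}$. By Fubini's theorem, the same holds almost surely for some fixed sign sequence. □
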